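\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\One}[1]{\mathbf{1}\{#1\}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\iidsim}{\stackrel{\textnormal{iid}}{\sim}}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\avg}{avg}

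\title{Choosing the blur after seeing the data:\\
the price of simultaneous certificates in blurred total variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Total variation (TV) distance after blurring admits a distribution-free upper
confidence bound: blur the two empirical distributions, measure their distance,
and add a margin of order $n^{-1/2}$. We ask whether this certificate of
similarity survives when the shape of the blur is chosen after seeing the data.
If every kernel is allowed, the certificate can be forged, even on the real
line. If every Gaussian kernel on $\R^d$ is allowed, it cannot be forged until
$d$ is nearly as large as $n$, although the kernel has order $d^2$ free
parameters. We show that the margin needed for validity over all bandwidth
matrices at once is, up to logarithmic factors,
\[
\min\bigl\{d^{3/4}/\sqrt n,\ (d/n)^{3/8}\bigr\},
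\]
with a change of regime at $d=n^{1/3}$. If the certificate may also be inflated
by a constant factor, the margin falls to $\sqrt{d/n}$, and we determine the
whole trade-off between inflation and margin. No assumptions are placed on the
distributions, or on the size or conditioning of the bandwidth matrix.
\end{abstract}

\noindent\textbf{Keywords:} Blurred TV distance, distribution-free inference,
simultaneous inference, bandwidth matrix, metric learning.

\section{Introduction}\label{sec:intro}

Let $X_1,\dots,X_n\iidsim P$ and $Y_1,\dots,Y_m\iidsim Q$ be independent samples
in $\R^d$, with $n\le m$ and with empirical distributions $\Ph_n,\Qh_m$.
\citet{HB} showed that, without assumptions, such data cannot certify that two
continuous distributions are close in total variation (TV), but can certify that
they are close after noise is added to both. If $\psi$ is a probability density
(a \emph{kernel}) and $\psi_h$ is its rescaling to bandwidth $h$, their
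Theorem~3.1 states that, with probability at least $1-\alpha$,
\begin{equation}\label{eq:HB}
\dtv(P*\psi_h,Q*\psi_h)\le\dtv(\Ph_n*\psi_h,\Qh_m*\psi_h)+\epsilon_{n,m,\alpha},
\qquad
\epsilon_{n,m,\alpha}^2=\tfrac{\log(1/\alpha)}2\bigl(\tfrac1n+\tfrac1m\bigr).
\end{equation}
Their Theorem~3.3 lets the scalar $h$ depend on the data, after monotonizing in
$h$ and enlarging the margin by a factor of order $\sqrt{\log n}$.

The \emph{shape} of the blur must still be fixed in advance. However, an analyst
who standardizes the coordinates, whitens the data, keeps the leading principal
components, or learns a metric has changed that shape using the sample. The
choice may also be self-interested, since whoever certifies a synthetic data set
would like the certificate to be small. This leads to our question:
\begin{quote}
\emph{By how much can the empirical blurred TV understate the true blurred TV,
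when the blur is chosen after seeing the data?}
\end{quote}
Protection against every rule for making this choice amounts to the following
requirement.

\begin{definition}[Simultaneous confidence bounds]
Let $(D_\theta)$ be a family of distances. Statistics $(\hat U_\theta)$ form a
\emph{simultaneous distribution-free upper confidence bound} (simultaneous
DF-UCB) at level $1-\alpha$ if, for all $P$ and $Q$,
\[
\mathbb P\bigl\{D_\theta(P,Q)\le\hat U_\theta\text{ for all }\theta\bigr\}\ge1-\alpha .
\]
\end{definition}

\subsection{An unrestricted choice of kernel can forge a certificate}

The margin in \eqref{eq:HB} depends neither on the kernel nor on the dimension.
Nevertheless, nothing of \eqref{eq:HB} remains if the kernel is chosen freely.

\begin{theorem}\label{thm:forge}
Fix any $d,n,m\ge1$ and $\epsilon>0$. There are distributions $P,Q$ on $\R^d$
such that, almost surely, some kernel $\psi$ satisfies
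\[
\dtv(\Ph_n*\psi,\Qh_m*\psi)\le\epsilon
\qquad\text{and}\qquad
\dtv(P*\psi,Q*\psi)\ge1-\epsilon .
\]
\end{theorem}

Some restriction is therefore needed. All the choices listed above are linear
changes of coordinates, and applying these to the Gaussian kernel gives the
family that we study.

\subsection{Blurred TV with a bandwidth matrix}

\begin{definition}[Matrix-blurred TV and its optimism]
For $A\in\R^{d\times d}$, let $\dtv^A(P,Q)$ be the TV distance between the laws
of $AX+\xi$ and $AY+\xi$, where $X\sim P$, $Y\sim Q$ and
$\xi\sim\mathcal N(0,I_d)$ are independent. For $\gamma\in[0,1/2]$, the
\emph{optimism with slack $\gamma$} is
\[
\Gamma_\gamma:=\sup_{A\in\R^{d\times d}}
\bigl\{(1-\gamma)\,\dtv^A(P,Q)-\dtv^A(\Ph_n,\Qh_m)\bigr\}.
\]
\end{definition}

For invertible $A$, this is blurring by the Gaussian kernel with covariance
$(A^\top A)^{-1}$, and $A=I_d/h$ gives the usual blurred TV. The distance depends
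only on $A^\top A$, so linear maps into any other dimension are covered too,
including the projections in Theorem~4.2 of \citet{HB}. By dominated convergence
the distance is continuous in $A$. Hence $\Gamma_\gamma$ is measurable, and is
unchanged if we restrict to invertible $A$. Taking $A=0$ shows that
$\Gamma_\gamma\in[0,1]$.

The quantity $\Gamma_0$ is exactly the margin that makes \eqref{eq:HB} hold for
all Gaussian kernels. Only this direction can be controlled. If $P=Q$ is
continuous, the empirical distance tends to $1$ as $h\to0$, while the true
distance is $0$.

\paragraph{Prior work.}
\citet{GGNP} and \citet{GK} study empirical convergence in blurred TV for a fixed
Gaussian kernel. To our knowledge, the only simultaneous result for blurred TV is
the one-parameter bound of \citet{HB}. Uniform-in-bandwidth results for density
estimators \citep{EM} give two-sided control in supremum norm, and need a lower
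limit on the bandwidth.

The closest work in learning theory concerns Mahalanobis metrics. For bounded
data and $\|A\|_{\rm op}\le1$, \citet{VB} prove deviation bounds of order
$\sqrt{d/n}$ for Lipschitz losses of pairwise distances. For a general Lipschitz
class of classifiers with a margin, their bound is of order $d/\sqrt n$, up to
logarithms and the complexity of the class. \citet{AAEFY} show that a
multiplicative margin in distance comparisons removes the dependence on the
embedding dimension. These results do not apply here. We have no bound on the
data or on $A$, and the classifier that attains a TV distance has no margin.

Our proof adapts tools from the study of polynomial threshold functions: the
rotation argument for relative anticoncentration \citep{K11,K13}, and the
smoothing of a sign function by comparing successive derivatives, especially in
the form given by \citet{KM}; see also \citet{OSTK}. It also uses Maurey's
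sampling method \citep{P}, the cosine identity behind random Fourier features
\citep{RR}, and random projections \citep{JL}.

\subsection{Our contributions}

For $1\le d\le n\le m$ and $\gamma\in[0,1/2]$, write
\[
\kappa_\gamma:=\min\bigl\{d^{1/4},\ (n/d)^{1/8},\ \gamma^{-1/3}\bigr\}\ge1,
\qquad L_m:=C\log^C(3m),
\]
with $0^{-1/3}=\infty$. Throughout, $c$ and $C$ are positive absolute constants
that may change from line to line. Our main result (Theorems~\ref{thm:upper}
and~\ref{thm:lower}) is
\begin{equation}\label{eq:main}
c\,\kappa_\gamma\sqrt{d/n}\ \le\ \sup_{P,Q}\E[\Gamma_\gamma]\ \le\
L_m\,\kappa_\gamma\sqrt{d/n}.
\end{equation}
It has three consequences.
\begin{itemize}
\item \textbf{The sample size needed is linear in $d$.} Counting parameters
suggests a margin of $d/\sqrt n$, and so a requirement $n\gg d^2$. In fact
$n\gg d$ is necessary and, up to logarithms, sufficient.
\item \textbf{The additive margin has two regimes.} Up to logarithms it is
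$d^{3/4}/\sqrt n$ for $d\le n^{1/3}$, and $(d/n)^{3/8}$ for $n^{1/3}\le d\le n$.
For example, at $d=\sqrt n$ the parameter count is vacuous and the true margin is
$n^{-3/16}$.
\item \textbf{Small certificates are cheaper.} If the empirical distance is
multiplied by any fixed factor above $1$, the margin is $\sqrt{d/n}$ up to
logarithms. Choosing a subset of the coordinates already costs this much.
\end{itemize}

\subsection{Organization of the paper}
Section~\ref{sec:prop} constructs test functions that nearly attain $\dtv^A$ and
form a small class as $A$ varies. Section~\ref{sec:ucb} turns them into
simultaneous confidence bounds. Section~\ref{sec:lower} gives the matching lower
bound, and Section~\ref{sec:disc} discusses what remains. The proofs are in the
appendix.

\section{Properties of blurred TV as the bandwidth matrix varies}\label{sec:prop}

A resampling argument will reduce the problem to finite populations of size
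polynomial in $m$. In this section, fix points $x_1,\dots,x_N\in\R^d$ (repetitions
allowed) and labels $s_j\in\{\pm1\}$, half of each sign. Let $P$ and $Q$ be
uniform on the points labelled $+1$ and $-1$, respectively. We assume that
$d\le N$ and that $N$ exceeds an absolute constant, and we set
\[
\ell=\log N,\qquad R=\lceil2\ell\rceil,\qquad\beta=1/N .
\]
We write $|\cdot|$ for the Euclidean norm of a vector or a tensor.

\subsection{A regularized witness}
With $\phi$ the standard Gaussian density on $\R^d$, the conditional mean of the
label given a blurred observation $z$ is
\[
M_A(z)=\frac{\sum_js_j\,\phi(z-Ax_j)}{\sum_j\phi(z-Ax_j)} .
\]
The distance $\dtv^A(P,Q)$ is attained by the test function
$\operatorname{sign}(M_A)$. This function is unstable in $A$ near a degenerate
zero of $M_A$, so we damp it wherever $M_A$ is small compared with its own
derivatives. Fix $\tau\in[1/N,\ell^{-C_0}]$, where $C_0$ is a sufficiently large
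absolute constant. For a smooth function $F$, define
\[
\|F\|_z:=\max_{0\le r\le R}\omega_r|\nabla^rF(z)|,
\qquad\omega_0=1,\quad\omega_1=\tau^2,\quad\omega_r=\tau^r\ \ (r\ge2).
\]
The witness and its blurred version are
\[
f_A(z):=\frac{M_A(z)}{\max\{\beta,\|M_A\|_z\}}\in[-1,1],
\qquad g_A(x):=\E[f_A(Ax+\xi)] .
\]

\begin{proposition}\label{prop:bias}
For every $A$, writing $Pg=\int g\,\mathsf dP$,
\[
\tfrac12(Pg_A-Qg_A)\ge(1-\ell^C\tau^3)\,\dtv^A(P,Q)-2/N .
\]
\end{proposition}

Informally, damping takes place on a fraction $\tau$ of the space, where $|M_A|$
is only $\tau^2$ times its typical size. The weight $\omega_1$ is $\tau^2$ rather
than $\tau$ so that simple zeros, which are stable, are damped less.

\subsection{The entropy of the witnesses}

\begin{proposition}\label{prop:entropy}
For every $\eta\in[1/N,1]$ and every probability measure $\mu$ on
$\{x_1,\dots,x_N\}$, the class $\{g_A:A\in\R^{d\times d}\}$ can be covered by
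$\mathcal N(\eta)$ balls of radius $\eta$ in $L^2(\mu)$, where
\[
\log\mathcal N(\eta)\le\ell^C\,d\,\min\bigl\{d,\ \eta^{-4},\ (\tau\eta)^{-2}\bigr\}.
\]
\end{proposition}

The first term in the minimum is the parameter count. For the other two, we
reconstruct $g_A$ from about $k$ vectors $A^\top\zeta$ with $\zeta$ Gaussian,
which takes about $kd$ numbers. The main step replaces each factor $e^{-|y|^2/2}$
in $M_A$ by its unbiased estimate $\prod_{l\le k}\cos(\ip y{\zeta_l}/\sqrt k)$.
The resulting variance is an exact series in the squared norms of derivatives of
the signed mixture. Thus the error is small \emph{relative to} these derivatives,
however much cancellation occurs between $P$ and $Q$. This takes the place of a
margin assumption.

\section{Simultaneous DF-UCB over all bandwidth matrices}\label{sec:ucb}

\begin{theorem}\label{thm:upper}
Fix $1\le d\le n\le m$, $\gamma\in[0,1/2]$ and $\alpha\in(0,1)$. For all $P,Q$ on
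$\R^d$, we have $\E[\Gamma_\gamma]\le L_m\kappa_\gamma\sqrt{d/n}$. Consequently,
\[
\hat U_A:=\frac1{1-\gamma}\Bigl(\dtv^A(\Ph_n,\Qh_m)
+L_m\kappa_\gamma\sqrt{d/n}+\epsilon_{n,m,\alpha}\Bigr)
\]
is a simultaneous DF-UCB for $(\dtv^A)_{A\in\R^{d\times d}}$ at level $1-\alpha$.
\end{theorem}

The witnesses appear only in the proof. Computing $\hat U_A$ requires the
empirical distance at the selected matrix alone, with no monotonization. The
slack can also be selected from the data, which gives a margin that shrinks with
the observed distance.

\begin{theorem}\label{thm:adaptive}
Fix $1\le d\le n\le m$ and $\alpha\in(0,1)$, and write
$\hat D_A=\dtv^A(\Ph_n,\Qh_m)$. Then
\[
\hat D_A+L_m\left(\sqrt{\frac{d+\log(1/\alpha)}n}
+\min\Bigl\{\frac{d^{3/4}}{\sqrt n},\ \hat D_A^{1/4}\Bigl(\frac dn\Bigr)^{3/8}\Bigr\}\right)
\]
is a simultaneous DF-UCB for $(\dtv^A)_{A\in\R^{d\times d}}$ at level $1-\alpha$.
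\end{theorem}

\section{Overfitting the blur in high dimensions}\label{sec:lower}

For $d\gg n$, Gaussian kernels suffice to forge a certificate. Let $P$ be uniform
on the basis vectors $\be_1,\dots,\be_d$, let $Q=\delta_0$, and let $A$ be $t$
times the projection onto the coordinates that were not sampled. The empirical
distance is $0$, while the true distance tends to at least $1-n/d$ as
$t\to\infty$. For $d\le n$, every regime of Theorem~\ref{thm:upper} is attained.

\begin{theorem}\label{thm:lower}
Fix $1\le d\le n\le m$ and $\gamma\in[0,1/2]$. There are $P,Q$ on $\R^d$ with
$\E[\Gamma_\gamma]\ge c\,\kappa_\gamma\sqrt{d/n}$. For this pair, every
simultaneous DF-UCB $(\hat U_A)$ at level $1-\alpha$ satisfies, with probability
at least $1-2\alpha$,
\[
\sup_A\bigl\{(1-\gamma)\hat U_A-\dtv^A(\Ph_n,\Qh_m)\bigr\}
\ge c\,\kappa_\gamma\sqrt{d/n}-\epsilon_{n,m,\alpha}.
\]
When $\kappa_\gamma$ exceeds an absolute constant, both claims hold with the
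suprema restricted to $\frac12I_d\preceq A^\top A\preceq\frac32I_d$.
\end{theorem}

Thus a bound on the condition number does not reduce the price. The construction
also explains the exponents. We place about $rd$ distant clusters, where
$r\le d/2$, each consisting of three collinear atoms. Under isotropic blur, the
difference of the two densities has a double zero in every cluster. A bounded
perturbation of $A^\top A$ can change the bandwidth along each cluster by about
$\pm r^{-1/2}$, with signs dictated by the sampling noise. Sharpening a cluster
splits its double zero into two zeros at distance about $r^{-1/4}$, and the noise
between them then enters the empirical distance with the opposite sign. The
relative noise level is $\sqrt{rd/n}$, so the gain is $r^{1/4}\sqrt{d/n}$. The
noise overwhelms this effect once $r$ exceeds $\sqrt{n/d}$, and the slack absorbs
it once $r$ exceeds $\gamma^{-4/3}$. The best choice is $r\asymp\kappa_\gamma^4$.

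\section{Discussion}\label{sec:disc}

A blurred TV certificate tolerates arbitrary data-dependent linear preprocessing
under Gaussian blur, at the price \eqref{eq:main}, but does not tolerate an
arbitrary choice of kernel. An analyst who selects $A$ on a separate sample can
still use \eqref{eq:HB}. Our bounds apply when this was not done or cannot be
verified, and when many matrices are examined on the same data. They concern
validity only. Whether the certificate is small at the selected matrix remains
subject to the dimension effects described by \citet{HB}.

The two sides of \eqref{eq:main} differ by a power of $\log m$. We have not
tracked this power or the constants, and numerical use would require doing so.
It would also be of interest to find the price for other families of kernels.
Both the cosine identity and the analysis of zeros use the Gaussian form, so we
do not expect the exponents to be universal.

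\begin{thebibliography}{99}
\bibitem[Alon et al.(2023)]{AAEFY} Alon, N., D. Avdiukhin, D. Elboim, O. Fischer,
and G. Yaroslavtsev (2023). Optimal sample complexity of contrastive learning.
arXiv:2312.00379.
\bibitem[Bartlett et al.(2017)]{BFT} Bartlett, P. L., D. J. Foster, and M.
Telgarsky (2017). Spectrally-normalized margin bounds for neural networks.
\emph{Advances in Neural Information Processing Systems} 30.
\bibitem[Einmahl and Mason(2005)]{EM} Einmahl, U. and D. M. Mason (2005). Uniform
in bandwidth consistency of kernel-type function estimators. \emph{Annals of
Statistics} 33, 1380--1403.
\bibitem[Goldfeld et al.(2020)]{GGNP} Goldfeld, Z., K. Greenewald, J. Niles-Weed,
and Y. Polyanskiy (2020). Convergence of smoothed empirical measures with
applications to entropy estimation. \emph{IEEE Transactions on Information
Theory} 66, 4368--4391.
\bibitem[Goldfeld and Kato(2020)]{GK} Goldfeld, Z. and K. Kato (2020). Limit
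distribution for smooth total variation and $\chi^2$-divergence in high
dimensions. arXiv:2002.01013.
\bibitem[Hore and Barber(2026)]{HB} Hore, R. and R. F. Barber (2026).
Distribution-free certificate of similarity between distributions with blurred
total variation distance. arXiv:2602.05862.
\bibitem[Johnson and Lindenstrauss(1984)]{JL} Johnson, W. B. and J. Lindenstrauss
(1984). Extensions of Lipschitz mappings into a Hilbert space.
\emph{Contemporary Mathematics} 26, 189--206.
\bibitem[Kane(2011)]{K11} Kane, D. M. (2011). A small PRG for polynomial
threshold functions of Gaussians. \emph{IEEE Symposium on Foundations of Computer
Science}.
\bibitem[Kane(2013)]{K13} Kane, D. M. (2013). The correct exponent for the
Gotsman--Linial conjecture. \emph{IEEE Conference on Computational Complexity}.
\bibitem[Kelley and Meka(2021)]{KM} Kelley, Z. and R. Meka (2021). Random
restrictions and PRGs for PTFs in Gaussian space. arXiv:2103.14134.
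\bibitem[O'Donnell et al.(2021)]{OSTK} O'Donnell, R., R. A. Servedio, L.-Y. Tan,
and D. Kane (2021). Fooling Gaussian PTFs via local hyperconcentration.
arXiv:2103.07809.
\bibitem[Pisier(1981)]{P} Pisier, G. (1981). Remarques sur un r\'esultat non
publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981},
\'Ecole Polytechnique.
\bibitem[Rahimi and Recht(2007)]{RR} Rahimi, A. and B. Recht (2007). Random
features for large-scale kernel machines. \emph{Advances in Neural Information
Processing Systems} 20.
\bibitem[Verma and Branson(2015)]{VB} Verma, N. and K. Branson (2015). Sample
complexity of learning Mahalanobis distance metrics. arXiv:1505.02729.
\bibitem[Vershynin(2018)]{V} Vershynin, R. (2018). \emph{High-Dimensional
Probability}. Cambridge University Press.
\end{thebibliography}

\appendix

\section{Proofs of results from Section~\ref{sec:intro}}

\subsection{Proof of Theorem~\ref{thm:forge}: forging a certificate}
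Let $Q=\delta_0$, and let $P$ be uniform on $N\ge2n/\epsilon$ points of $\R^d$
that are linearly independent over $\mathbb Q$. Take an integer $k\ge1/\epsilon$.
As in the standard construction of almost invariant measures on abelian groups,
put $\nu=\frac1k\sum_{j=0}^{k-1}\Ph_n^{*j}$. Then
\[
\Ph_n*\nu-\Qh_m*\nu=\bigl(\Ph_n^{*k}-\delta_0\bigr)/k,
\]
so these two distributions are within $\epsilon$ in TV. The additive group
generated by $X_1,\dots,X_n$ contains no unsampled atom of $P$. It therefore has
mass $1$ under $Q*\nu$, and mass at most $n/N\le\epsilon/2$ under $P*\nu$.

Let $\psi$ be the density of $\nu*\mathcal N(0,h^2I_d)$. The extra convolution
cannot increase the empirical distance. As $h\to0$, the true distance tends to
$\dtv(P*\nu,Q*\nu)\ge1-\epsilon/2$, because both measures have finite support. A
small enough $h$ gives the result. \hfill$\square$

\section{Proofs of results from Section~\ref{sec:prop}}\label{app:prop}

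\subsection{Notation and localization}
We write $a\lesssim b$ for $a\le\ell^Cb$. A quantity is \emph{moderate} if it is
at most $e^{C\ell\log\ell}$, and \emph{negligible} (written $\negl$) if it is at
most $e^{-c\ell^2}$. Fixed powers of $N$ are moderate, and a moderate multiple of
a negligible quantity is negligible. An event is \emph{overwhelming} if its
complement has negligible probability.

For a smooth function $F$ and a point $\xi$, put
$\Psi_\xi(F)=F(\xi)/\max\{\beta,\|F\|_\xi\}$. Since $\|\cdot\|_\xi$ is a seminorm
that dominates $|F(\xi)|$,
\begin{equation}\label{eq:Psi}
|\Psi_\xi(F)-\Psi_\xi(\tilde F)|\le
\frac{2\|F-\tilde F\|_\xi}{\max\{\beta,\|F\|_\xi\}} .
\end{equation}

Fix $A$ and an index $i$. Let
\[
y_j=A(x_j-x_i),\qquad w_j(\xi)=\exp\bigl(\ip{y_j}\xi-|y_j|^2/2\bigr).
\]
For a set $J\subseteq[N]$ containing $i$, define
\[
u=\sum_{j\in J}s_jw_j,\qquad v=\sum_{j\in J}w_j,\qquad M_J=u/v,\qquad
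f_J(\xi)=\Psi_\xi(M_J).
\]
For $J=[N]$ we have $M_J(\xi)=M_A(Ax_i+\xi)$ and $f_J(\xi)=f_A(Ax_i+\xi)$. Put
$B=3\ell$, and call $J$ \emph{admissible} if
\[
\{j:|y_j|\le\ell\}\subseteq J\subseteq\{j:|y_j|\le B\}.
\]

Let $I$ be a random index with law $\pi_j=w_j(\xi)/v(\xi)$ on $J$. Because
$M_J=\partial_t\log\sum_{j\in J}e^{ts_j}w_j$ at $t=0$, its derivatives are joint
cumulant tensors:
\begin{equation}\label{eq:cum}
\nabla^rM_J(\xi)=\cum_\pi(s_I,y_I,\dots,y_I)\qquad(r\text{ copies of }y_I).
\end{equation}
By the moment--cumulant formula, a cumulant of order at most $R+1$ is a linear
combination of tensor products of moments, and the absolute values of the
coefficients sum to at most $(R+1)^{2(R+1)}$, which is moderate. This gives the
following fact.
\begin{itemize}
\item[(S)] If all moment tensors of each order $p\le R+1$ have norm at most
$(C\ell)^p$, then the cumulants of order at most $R+1$ are moderate, and
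negligible changes of the moments change them negligibly. In particular, for
vectors of norm at most $C\ell$, the cumulants change negligibly when the vectors
and the logarithms of the unnormalized weights change negligibly.
\end{itemize}

\begin{lemma}\label{lem:local}
For admissible $J$ and $\xi\sim\mathcal N(0,I_d)$, both
$\E|M_A(Ax_i+\xi)-M_J(\xi)|$ and $\E|f_A(Ax_i+\xi)-f_J(\xi)|$ are negligible.
\end{lemma}

\begin{proof}
The event that $|\ip{y_j}\xi|\le\ell|y_j|/4$ for all $j$ is overwhelming. On it,
$w_j\le e^{-|y_j|^2/4}$ for $j\notin J$, and hence
\[
\sum_{j\notin J}w_j|y_j|^p\le N\sup_{t\ge\ell}t^{R+1}e^{-t^2/4}=\negl
\qquad(0\le p\le R+1).
\]
Also $\sum_{j\in J}w_j\ge w_i=1$. So removing the indices outside $J$ changes all
the moments negligibly. Apply (S), \eqref{eq:cum} and \eqref{eq:Psi}. Off the
event, the functions being compared are bounded by $1$.
\end{proof}

For admissible $J$, define the following functions of $\xi$:
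\[
W_r=|\nabla^rM_J(\xi)|,\qquad
\Lambda=RB+\sum_{r=0}^{R-1}\frac{W_{r+1}}{W_r+\beta},\qquad
\rho=\max\{\beta,\|M_J\|_\xi\}.
\]
Since $W_{r+1}+\beta\le\Lambda(W_r+\beta)$, we have
\begin{equation}\label{eq:growth}
W_q\le\Lambda^q(W_0+\beta)\qquad(0\le q\le R).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:bias}: the witness is nearly optimal}
By the definition of $M_A$,
\begin{equation}\label{eq:repr}
\dtv^A(P,Q)=\frac1N\sum_i\E|M_A(Ax_i+\xi)|,\qquad
\frac{Pg_A-Qg_A}2=\frac1N\sum_i\E[(M_Af_A)(Ax_i+\xi)].
\end{equation}
Fix $i$ and an admissible $J$. We claim that, at every $\xi$,
\begin{equation}\label{eq:loss}
|M_J|-M_Jf_J=W_0(1-W_0/\rho)\le\beta+2\tau\Lambda\sum_{q=1}^R\omega_qW_q .
\end{equation}
This is clear if $W_0\le\beta$ or $W_0=\rho$. Otherwise
$\beta<W_0<\omega_qW_q$ for some $q\ge1$. By \eqref{eq:growth} and
$\omega_q\le\tau^q$, we get $W_0<2(\tau\Lambda)^qW_0$. This forces
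$2\tau\Lambda>1$, so $W_0\le2\tau\Lambda\,\omega_qW_q$, which proves
\eqref{eq:loss}.

Lemma~\ref{lem:rotation} below gives $\E[\Lambda W_q]\le\ell^{Cq}\E W_0+\negl$ for
$1\le q\le R$, with constants that do not involve $\tau$. For $C_0$ large we have
$\sum_{q\ge1}\omega_q\ell^{Cq}\lesssim\tau^2$. Therefore
\[
\E\bigl[|M_J|-M_Jf_J\bigr]\le\beta+\ell^C\tau^3\,\E|M_J|+\negl .
\]
Apply Lemma~\ref{lem:local}, average over $i$, and use \eqref{eq:repr}.
\hfill$\square$

The next lemma is a weighted analogue, for ratios of Gaussian mixtures, of
Lemma~1.6 of \citet{KM} on polynomials.

\begin{lemma}\label{lem:rotation}
For admissible $J$ and $\xi\sim\mathcal N(0,I_d)$, we have $\E\Lambda\lesssim1$,
and $\E[\Lambda W_q]\le\ell^{Cq}\,\E W_0+\negl$ for $1\le q\le R$.
\end{lemma}

\begin{proof}
Let $\xi'$ be an independent copy of $\xi$. Put
$\xi_\theta=\xi\cos\theta+\xi'\sin\theta$ and
$T_r(\theta)=\nabla^rM_J(\xi_\theta)$, and write $\avg$ for the average over
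$\theta\in[0,2\pi]$. For each $\theta$, the vectors $\xi_\theta$ and
$\partial_\theta\xi_\theta$ are independent standard Gaussians. Since
$\E|H\xi|\ge\sqrt{2/\pi}\,|H|$ for any matrix $H$,
\begin{equation}\label{eq:khin}
\E\bigl[\,|T_r'(\theta)|\ \big|\ \xi_\theta\bigr]\ge\sqrt{2/\pi}\,|T_{r+1}(\theta)| .
\end{equation}

\emph{Step 1: approximation by trigonometric polynomials.}
Let $\mathcal E$ be the overwhelming event that $|\ip{y_j}\xi|$ and
$|\ip{y_j}{\xi'}|$ are at most $\ell^2$ for all $j\in J$. On $\mathcal E$, for
complex $\theta$ with $|\operatorname{Im}\theta|\le1/(2\ell^2)$, each
$w_j(\xi_\theta)$ has argument in $[-1,1]$. Hence $|v|\ge\frac12\sum_{j\in J}|w_j|$,
that is, $\sum_j|\pi_j|\le2$. By \eqref{eq:cum} and the moment--cumulant formula,
$T_r$ is holomorphic and moderate on this strip for $r\le R$. Its $p$th Fourier
coefficient is thus at most a moderate multiple of $e^{-|p|/(2\ell^2)}$. Let $T$
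be the Fourier truncation of $T_r$ at degree $K=\lceil\ell^4\rceil$. Then $T-T_r$
and $T'-T_r'$ are negligible, uniformly over real $\theta$.

\emph{Step 2: two bounds on the circle.}
Each Fourier coefficient of $T$ has norm at most $\avg|T|$, so
$\sup|T|+\sup|T'|\lesssim\avg|T|$.

Next let $F=\ip T\Xi$, where $\Xi$ is an independent tensor with i.i.d.\ standard
Gaussian entries. The circle splits into at most $2K$ arcs on which $F$ is
monotone, so
\[
\int_0^{2\pi}\frac{|F'|}{|F|+\beta}\,\mathsf d\theta\le4K\log\bigl(1+\sup|F|/\beta\bigr).
\]
Since $\E_\Xi\sup|F|\le(2K+1)\avg|T|$ is moderate, Jensen's inequality shows that
the right side has $\Xi$-expectation $\lesssim1$. For each $\theta$, with
$\Xi$-probability at least $1/2$ we have both $|F'|\ge|T'|/4$ and $|F|\le2|T|$.
Hence $\avg\{|T'|/(|T|+\beta)\}\lesssim1$.

The truncation errors are below $\beta/2$. So on $\mathcal E$, for all $r\le R$,
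\begin{equation}\label{eq:circle}
\sup|T_r|+\sup|T_r'|\lesssim\avg|T_r|+\negl,
\qquad\avg\frac{|T_r'|}{|T_r|+\beta}\lesssim1 .
\end{equation}

\emph{Step 3: expectations.}
For real $\theta$, $q\le R$ and $r<R$, the tensor $T_q$ is always moderate, and
$|T_r'|$ is at most a moderate multiple of $|\xi|+|\xi'|$. As $d\le N$,
Cauchy--Schwarz shows that $\mathcal E^c$ contributes negligibly below. By
\eqref{eq:khin} and \eqref{eq:circle},
\begin{align*}
\E W_{r+1}&\lesssim\E\avg|T_r'|\lesssim\E W_r+\negl,\\
\E\frac{W_{r+1}}{W_r+\beta}&\lesssim\E\avg\frac{|T_r'|}{|T_r|+\beta}\lesssim1,\\
\E\frac{W_qW_{r+1}}{W_r+\beta}&\lesssim
\E\Bigl[\sup|T_q|\cdot\avg\frac{|T_r'|}{|T_r|+\beta}\Bigr]\lesssim\E W_q+\negl .
\end{align*}
Summing the second line over $r$ gives $\E\Lambda\lesssim1$, and summing the third
gives $\E[\Lambda W_q]\lesssim\E W_q+\negl$. Iterating the first gives
$\E W_q\le\ell^{Cq}\E W_0+\negl$, because $\ell^{CR}$ is moderate.
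\end{proof}

\subsection{Proof of Proposition~\ref{prop:entropy}: the entropy bound}

\paragraph{Records.}
For $t\in\R$, let $[t]_*$ be obtained by clipping $t$ to $[-N,N]$ and rounding
down to a multiple of $e^{-\ell^2}$. We apply this to vectors coordinatewise. The
\emph{record} of $a\in\R^d$ is the array $([\ip a{x_j-x_i}]_*)_{i,j}$. It is
determined by the position of $a$ relative to $H\le e^{2\ell^2}$ fixed affine
hyperplanes. An arrangement of $H$ hyperplanes in $\R^d$ has at most $(3H)^d$
faces, so there are at most $e^{Cd\ell^2}$ records. This holds for any points
$x_j$, and with no bound on $a$.

\paragraph{The bound of order $d^2$.}
Suppose that corresponding rows of $A$ and $A'$ have equal records. For each $i$,
the set $J=\{j:|[y_j]_*|\le2\ell\}$ is then the same for both matrices, and is
admissible for both. For $j\in J$, the two versions of $y_j$ differ negligibly.
So do the two versions of $\log w_j$, on the overwhelming event $|\xi|\le N$. By
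(S), \eqref{eq:Psi} and Lemma~\ref{lem:local}, $|g_A(x_i)-g_{A'}(x_i)|$ is
negligible, and hence less than $\eta$. This gives
$\log\mathcal N(\eta)\lesssim d^2$.

\paragraph{A random description of $g_A$.}
Fix $A$ and an integer $k\in[\ell^{10},N^5]$. Independently draw standard Gaussian
vectors $\xi_1,\dots,\xi_k,\zeta_1,\dots,\zeta_k\in\R^d$, and matrices
$G_0,\dots,G_R\in\R^{k\times d}$ with i.i.d.\ $\mathcal N(0,1/k)$ entries. The
\emph{description} of $A$ is the list of records of $A^\top a$, where $a$ runs
over the $\xi_l$, the $\zeta_l$, and the rows of $G_0,\dots,G_R$. The logarithm of
the number of possible descriptions, over all $A$ and all draws, is $\lesssim dk$.
For each $i$ and $j$, the description provides the rounded values of
\[
\ip{y_j}{\xi_l},\qquad\ip{y_j}{\zeta_l},\qquad G_py_j .
\]
We now approximate $g_A(x_i)$ by a fixed function of these values. We repeatedly
use the fact that a $\chi^2_k/k$ variable lies within $\ell/\sqrt k$ of $1$,
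except with probability at most $2e^{-\ell^2/8}$.

Let $J=\{j:|[G_0y_j]_*|\le2\ell\}$. This set is admissible on an overwhelming
event, and we condition on a value of $G_0$ for which it is. For $j\in J$, define
\begin{equation}\label{eq:lambda}
\lambda_j=e^{|y_j|^2/2}\prod_{l=1}^k\cos\frac{\ip{y_j}{\zeta_l}}{\sqrt k},\qquad
\tilde w_j(\xi)=\lambda_jw_j(\xi)
=e^{\ip{y_j}\xi}\prod_{l=1}^k\cos\frac{\ip{y_j}{\zeta_l}}{\sqrt k}.
\end{equation}
Define $\tilde u,\tilde v,\tilde M,\tilde\pi$ like $u,v,M_J,\pi$, with
$\tilde w_j$ in place of $w_j$. Let $\mathcal G$ be the overwhelming event that,
for all $j\in J$,
\[
\max_l|\ip{y_j}{\zeta_l}|\le\ell^2,\qquad
\Bigl|\frac1k\sum_l\ip{y_j}{\zeta_l}^2-|y_j|^2\Bigr|\le\frac{\ell\,|y_j|^2}{\sqrt k}.
\]
Since $\log\cos t=-t^2/2+O(t^4)$ for $|t|\le1$, on $\mathcal G$ we have
\begin{equation}\label{eq:lam1}
|\lambda_j-1|\le C\bigl(\ell^3/\sqrt k+\ell^8/k\bigr)\le C\ell^3/\sqrt k\le1/2 .
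\end{equation}
Let $\hat f(\xi)$ be the result of evaluating
\begin{equation}\label{eq:decoder}
\frac{\E_{\tilde\pi}[s_I]}
{\max\bigl\{\beta,\ \max_{0\le r\le R}\omega_r
|\cum_{\tilde\pi}(s_I,G_1y_I,\dots,G_ry_I)|\bigr\}}
\end{equation}
with $\ip{y_j}\xi$, $\ip{y_j}{\zeta_l}$ and $G_py_j$ replaced by their rounded
values, using the last expression in \eqref{eq:lambda} for the weights. Set
$\hat f(\xi)=0$ if some weight is not positive. Then $|\hat f|\le1$, and
\[
\hat g(i):=\frac1k\sum_{l=1}^k\hat f(\xi_l)
\]
is a function of the description alone.

\paragraph{Accuracy of the description.}
Fix $\xi$ with $|\ip{y_j}\xi|\le\ell^2$ for all $j\in J$. The remaining $\xi$ have
negligible Gaussian measure. We compare $\hat f(\xi)$ with $f_J(\xi)$ in three
steps.

First, on the intersection of $\mathcal G$ with the overwhelming event that all
$|G_py_j|\le4\ell$, rounding changes the log-weights and the vectors negligibly.
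By (S), it changes \eqref{eq:decoder} negligibly.

Second, by multilinearity, the cumulant in \eqref{eq:decoder} equals
$(G_1\otimes\dots\otimes G_r)\nabla^r\tilde M(\xi)$. Apply the matrices one at a
time. By the singular value decomposition, applying $G_p$ to one index of a fixed
tensor multiplies its squared norm by a convex combination of at most $d$
variables with law $\chi_k^2/k$. So, on an overwhelming event, all these tensor
norms are preserved up to a factor $1+O(R\ell/\sqrt k)$. Then \eqref{eq:decoder}
differs from $\Psi_\xi(\tilde M)$ by $\lesssim k^{-1/2}$.

Third, Lemma~\ref{lem:cos} below compares $\Psi_\xi(\tilde M)$ with $f_J(\xi)$.
Writing $\Theta=\min\{\Lambda,1/\tau\}$, the three steps give
\[
\bigl(\E_{\zeta,G_1,\dots,G_R}|\hat f(\xi)-f_J(\xi)|^2\bigr)^{1/2}
\lesssim\min\Bigl\{1,\frac{\Theta^2}{\sqrt k}\Bigr\}\le\Lambda\,\delta_k,
\qquad\delta_k:=\min\Bigl\{k^{-1/4},\frac1{\tau\sqrt k}\Bigr\}.
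\]
Now decompose
\[
\hat g(i)-\E_\xi f_J(\xi)
=\frac1k\sum_l\bigl(\hat f(\xi_l)-\E_\xi\hat f(\xi)\bigr)
+\E_\xi\bigl[\hat f(\xi)-f_J(\xi)\bigr].
\]
The first term has $L^2$ norm at most $k^{-1/2}\le\delta_k$. By Minkowski's
integral inequality and Lemma~\ref{lem:rotation}, the second has $L^2$ norm
$\lesssim\delta_k\,\E\Lambda+\negl\lesssim\delta_k$. Using Lemma~\ref{lem:local}
and removing the conditioning on $G_0$, we conclude that
$\E(\hat g(i)-g_A(x_i))^2\lesssim\delta_k^2$ for every $i$.

Averaging over $\mu$, some realization of $\hat g$ lies within $\ell^C\delta_k$ of
$g_A$ in $L^2(\mu)$. This distance is at most $\eta$ for
$k=\lceil\ell^{C'}\min\{\eta^{-4},(\tau\eta)^{-2}\}\rceil$ with $C'$ large, and
this $k$ lies in $[\ell^{10},N^5]$. Thus $\log\mathcal N(\eta)\lesssim dk$, as
required. \hfill$\square$

\begin{lemma}\label{lem:cos}
For admissible $J$ and every fixed $\xi$, with $\Theta=\min\{\Lambda,1/\tau\}$,
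\[
\E_\zeta\bigl[\mathbf 1_{\mathcal G}\,|\Psi_\xi(\tilde M)-f_J(\xi)|^2\bigr]
\lesssim\min\{1,\Theta^4/k\}.
\]
\end{lemma}

\begin{proof}
We may assume that $\Theta^4\le k$. All functions and seminorms are evaluated at
$\xi$. Put $b=2RB$. For $C_0$ large we have $\tau Rb\le1$, and so $\Theta\ge2B$.

\emph{Step 1: multiplication.}
If $|\nabla^pH|\le a\,b^p$ for $0\le p\le R$, then
\begin{equation}\label{eq:mult}
\|FH\|\lesssim a\|F\|\qquad\text{for every smooth }F.
\end{equation}
Indeed, $\omega_r/\omega_{r-p}\le\tau^{p-1}$ for $1\le p\le r$, so the Leibniz
rule gives
\[
\omega_r|\nabla^r(FH)|\le a\|F\|\Bigl(1+\sum_{p=1}^r\binom rp\tau^{p-1}b^p\Bigr)
\le a\|F\|(1+eRb).
\]
We have $|\nabla^pv|\le vB^p$. On $\mathcal G$, \eqref{eq:lam1} gives
\[
\tilde v\ge v/2,\qquad|\nabla^p\tilde v|\le\tilde vB^p,\qquad
|\nabla^p(\tilde v-v)|\le C\ell^3k^{-1/2}\,vB^p .
\]
Differentiating $\tilde v\cdot(1/\tilde v)=1$ and using
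$\sum_{t\ge1}\binom pt(B/b)^t\le1$ for $p\le R$, we get
$|\nabla^p(1/\tilde v)|\le b^p/\tilde v$ by induction. Now apply \eqref{eq:mult}
to the identities $u=M_Jv$ and
$\tilde M-M_J=\{(\tilde u-u)-M_J(\tilde v-v)\}/\tilde v$. This gives
\begin{equation}\label{eq:reduce}
\|u\|\lesssim v\rho,\qquad\text{and, on }\mathcal G,\qquad
\|\tilde M-M_J\|\lesssim\frac{\|\tilde u-u\|}v+\frac\rho{\sqrt k}.
\end{equation}

\emph{Step 2: a variance identity.}
For a standard Gaussian vector $\zeta$,
\[
\E\cos\ip y\zeta=e^{-|y|^2/2},\qquad
\E[\cos\ip y\zeta\cos\ip{y'}\zeta]=e^{-(|y|^2+|y'|^2)/2}\cosh\ip y{y'} .
\]
Therefore $\E\lambda_j=1$, and
\[
\operatorname{Cov}(\lambda_j,\lambda_{j'})
=\cosh^k\bigl(\ip{y_j}{y_{j'}}/k\bigr)-1
=\sum_{t\ge1}a_t\ip{y_j}{y_{j'}}^{2t},
\qquad0\le a_t\le\frac1{(2k)^t\,t!}.
\]
The bound on $a_t$ holds because the Taylor coefficients of $\cosh x$ are
dominated by those of $e^{x^2/2}$. Since
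$|\nabla^qu|^2=\sum_{j,j'}s_js_{j'}w_jw_{j'}\ip{y_j}{y_{j'}}^q$, we obtain
\begin{equation}\label{eq:variance}
\E_\zeta|\nabla^r(\tilde u-u)|^2=\sum_{t\ge1}a_t\,|\nabla^{r+2t}u|^2 .
\end{equation}

\emph{Step 3: summing the series.}
We claim that, uniformly in $0\le r\le R$ and $t\ge1$, with $q=r+2t$,
\begin{equation}\label{eq:term}
\omega_r|\nabla^qu|\lesssim v\rho\,\Theta^{2t}.
\end{equation}
There are three cases.
\begin{itemize}
\item If $q>R$, then
$\omega_r|\nabla^qu|\le v\tau^rB^q\le v\,2^{-q}(2B)^{2t}\le v\beta\Theta^{2t}$.
\item If $q\le R$ and $\Theta=1/\tau$, then $\omega_r\le\tau^{-2t}\omega_q$, and
the claim follows from $\|u\|\lesssim v\rho$.
\item If $q\le R$ and $\Theta=\Lambda$, then the Leibniz rule, \eqref{eq:growth}
and $\Lambda\ge RB$ give
$|\nabla^qu|\le v(W_0+\beta)(\Lambda+B)^q\le2e\,v\rho\Lambda^q$. The claim follows
since $\omega_r\Lambda^r\le(\tau\Lambda)^r\le1$.
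\end{itemize}
By \eqref{eq:variance} and \eqref{eq:term},
\[
\E_\zeta\|\tilde u-u\|^2\le\sum_{r=0}^R\omega_r^2\,\E_\zeta|\nabla^r(\tilde u-u)|^2
\lesssim v^2\rho^2\bigl(e^{\Theta^4/(2k)}-1\bigr)\le v^2\rho^2\,\Theta^4/k .
\]
Together with \eqref{eq:reduce} and \eqref{eq:Psi}, this proves the lemma.
\end{proof}

\section{Proofs of results from Section~\ref{sec:ucb}}

\subsection{Proof of Theorem~\ref{thm:upper}: simultaneous validity}
Write $\delta=\kappa_\gamma\sqrt{d/n}$, and note that $n^{-1/2}\le\delta\le1$.
Since $\Gamma_\gamma\le1$, we may assume that $m$ exceeds any given absolute
constant.

\paragraph{Reduction to a finite population.}
Extend each sample to $m^3$ i.i.d.\ draws, with empirical distributions $P^\circ$
and $Q^\circ$. Given the original data $\mathcal D$, the conditional mean of
$P^\circ$ is $(1-n/m^3)P+(n/m^3)\Ph_n$, and similarly for $Q^\circ$. By joint
convexity of TV, for all $A$,
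\[
\dtv^A(P,Q)\le\E\bigl[\dtv^A(P^\circ,Q^\circ)\mid\mathcal D\bigr]+2/m^2 .
\]
Hence $\E\Gamma_\gamma\le\E\Gamma_\gamma^\circ+2/m^2$, where
$\Gamma_\gamma^\circ\in[0,1]$ is defined with $(P^\circ,Q^\circ)$ in place of
$(P,Q)$. Given $(P^\circ,Q^\circ)$, the data are drawn without replacement from
these populations. Drawing with replacement instead changes their law by at most
$(n^2+m^2)/(2m^3)\le1/m$ in TV. So, at an additive cost of $3/m$, we may assume
the setting of Section~\ref{sec:prop} with $N=2m^3$. We keep the notation
$\lesssim$ from Appendix~\ref{app:prop}.

\paragraph{Chaining.}
Let $t=\max\{\gamma,\delta\}^{1/3}$ and $\tau=\ell^{-C'}t$. Here $C'\ge C_0$ is
large enough that the factor $\ell^C\tau^3$ in Proposition~\ref{prop:bias} is at
most $t^3$. As $t\ge n^{-1/6}$, we have $\tau\ge1/N$. Since $|f_A|\le1$, for every
$A$,
\[
\dtv^A(\Ph_n,\Qh_m)\ge\tfrac12(\Ph_ng_A-\Qh_mg_A)\ge(1-t^3)\dtv^A(P,Q)-2/N-Z,
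\]
where $Z=\sup_A|(\Ph_n-P)g_A|+\sup_A|(\Qh_m-Q)g_A|$. Because
$t^3\le\gamma+\delta$, it follows that $\Gamma_\gamma\le\delta+2/N+Z$.

Symmetrization and Dudley's truncated entropy integral
\citep[e.g.,][Lemma~A.5]{BFT} give
\[
\E Z\le\frac CN+\frac C{\sqrt n}\int_{1/N}^1\sqrt{\log(2\mathcal N(\eta))}\,\mathsf d\eta,
\]
where the covering numbers are maximized over $\mu$. Insert
Proposition~\ref{prop:entropy}. Since
$\int_0^1\min\{\sqrt d,\eta^{-2}\}\,\mathsf d\eta\le2d^{1/4}$ and
$\int_{1/N}^1(\tau\eta)^{-1}\mathsf d\eta=\ell/\tau$,
\[
\E Z\lesssim\sqrt{d/n}\,\min\{d^{1/4},1/t\}
=\sqrt{d/n}\,\min\{d^{1/4},\gamma^{-1/3},\delta^{-1/3}\}.
\]
The last minimum is at most $\kappa_\gamma$. This is immediate unless
$\kappa_\gamma=(n/d)^{1/8}$, and in that case $\delta^{-1/3}=\kappa_\gamma$. Thus
$\E\Gamma_\gamma\lesssim\delta$.

\paragraph{Coverage.}
Replacing one $X_i$ changes every $\dtv^A(\Ph_n,\Qh_m)$, and hence
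$\Gamma_\gamma$, by at most $1/n$. Replacing one $Y_j$ changes it by at most
$1/m$. By McDiarmid's inequality, each of
\begin{equation}\label{eq:mcd}
\Gamma_\gamma\le\E\Gamma_\gamma+\epsilon_{n,m,\alpha},\qquad
\Gamma_\gamma\ge\E\Gamma_\gamma-\epsilon_{n,m,\alpha}
\end{equation}
has probability at least $1-\alpha$, for any $P,Q$. The first of these implies
that $\dtv^A(P,Q)\le\hat U_A$ for all $A$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:adaptive}: selecting the slack}
Put $\lambda=\sqrt{d/n}$. Apply Theorem~\ref{thm:upper} with a union bound over
$\gamma\in\{0\}\cup\{2^{-j}:1\le j\le\log_2(2n)\}$, and use
$(1-\gamma)^{-1}\le1+2\gamma$. After enlarging $L_m$, with probability at least
$1-\alpha$, for all these $\gamma$ and all $A$,
\[
\dtv^A(P,Q)\le\hat D_A+2\gamma\hat D_A
+L_m\bigl(\kappa_\gamma\lambda+\sqrt{\log(1/\alpha)/n}\bigr).
\]
For $\gamma=0$ we have $\kappa_0\lambda\le d^{3/4}/\sqrt n$. If
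$\hat D_A\le\lambda$, then $\gamma=1/2$ makes both $\gamma\hat D_A$ and
$\kappa_\gamma\lambda$ at most $2\lambda$. Otherwise
$(\lambda/\hat D_A)^{3/4}\in[n^{-3/8},1)$, and we take the largest $\gamma$ in
the grid not exceeding this value. Then both terms are at most
$2\hat D_A^{1/4}\lambda^{3/4}$. \hfill$\square$

\section{Proofs of results from Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:lower}: the lower bound}
The claim about $(\hat U_A)$ follows from the bound on $\E\Gamma_\gamma$, by
intersecting the coverage event with the second event in \eqref{eq:mcd}. This
also works for restricted suprema. We bound $\E\Gamma_\gamma$ using two
constructions. The first gives $c\sqrt{d/n}$, which suffices when $\kappa_\gamma$
is at most a constant $\kappa_0$. The second treats $\kappa_\gamma>\kappa_0$. In
this appendix, $\asymp$ hides absolute constants only.

\subsubsection{Selecting coordinates}
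Let $T$ be a large absolute constant. If $n<T$, take
$P=\frac12(\delta_0+\delta_{\be_1})$ and $Q=\delta_0$. With probability $2^{-n}$
we have $\Ph_n=\Qh_m$, and then $\Gamma_\gamma\ge1/4$.

If $n\ge T$, let $d'=\min\{d,\lfloor n/T\rfloor\}\ge d/(2T)$ and
$\epsilon=\sqrt{d'/n}$. For $k\le d'$, give $\be_k$ mass $(1+\epsilon)/(4d')$
under $P$ and mass $1/(4d')$ under $Q$. Put the remaining mass at the origin. The
variable $V_k=\Ph_n(\{\be_k\})-\Qh_m(\{\be_k\})$ has mean $\epsilon/(4d')$ and
standard deviation $\asymp\epsilon/d'$. By the Berry--Esseen theorem, its normal
approximation has error at most $C\sqrt{d'/n}\le C/\sqrt T$. So, for $T$ large,
the set $S=\{k:|V_k|\le\epsilon/(16d')\}$ has $\E|S|\ge cd'$.

Let $A$ be $t$ times the projection onto the coordinates in $S$. As $t\to\infty$,
the true distance tends to $|S|\epsilon/(4d')$. The empirical distance is at most
$\sum_{k\in S}|V_k|\le|S|\epsilon/(16d')$. Since $\gamma\le1/2$,
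\[
\E\Gamma_\gamma\ge\E|S|\,\epsilon/(16d')\ge c\sqrt{d/n}.
\]

\subsubsection{Splitting double zeros}

\paragraph{The distributions.}
Let $r$ be an even integer with $2\le r\le d/2$ and $rd\le n$, and let
$\epsilon\in(0,1/2]$. Both are chosen at the end. On the vertex set $[d]$, place
$\lfloor d/(2r)\rfloor$ disjoint copies of the complete bipartite graph with $r$
vertices on each side, and call these \emph{blocks}. The total number $K$ of edges
is even, and $rd/4\le K\le rd/2$. If the $k$th edge is $\{p,q\}$, put
$v_k=(\be_p+\be_q)/\sqrt2$.

Fix signs $\chi_k\in\{\pm1\}$ with $\sum_k\chi_k=0$, and widely separated centers
$o_1,\dots,o_K\in\R^d$. Let $(\mu_{-1},\mu_0,\mu_1)=(1,-2e^{-1/2},1)$. For
$j\in\{-1,0,1\}$, define
\[
P(\{o_k+jv_k\})=\frac{1+\epsilon\chi_k\mu_j}{3K},\qquad
Q(\{o_k+jv_k\})=\frac1{3K}.
\]
Note that $\dtv^A(P,Q)\le\dtv(P,Q)\le\epsilon$.

Replace the sample sizes by independent Poisson variables with means $n$ and $m$,
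keeping the normalizations $1/n$ and $1/m$. Call the resulting measures
$\tilde P,\tilde Q$, and extend $\dtv^A$ to them as half an $L^1$ distance. Under
the natural coupling, this changes $\E\Gamma_\gamma$ by at most $n^{-1/2}$. We can
write
\[
(\tilde P-\tilde Q)(\{o_k+jv_k\})=\frac{\chi_k}{3K}\,(\epsilon\mu_j+\nu_{kj}),
\]
where the $\nu_{kj}$ are independent and centered. With $\sigma=\sqrt{K/n}\le1$,
the Poisson moment formulas give $\E\nu_{kj}^2\asymp\sigma^2$ and
$\E\nu_{kj}^4\le C\sigma^4$.

Let $\varphi$ be the standard normal density. For $a\in\R^3$, put
\[
F(s,a)=\int_\R\Bigl|\sum_{j=-1}^1a_j\,\varphi(z-j\sqrt s)\Bigr|\,\mathsf dz .
\]
For any $A$ with $\frac12I_d\preceq A^\top A\preceq\frac32I_d$, write
$s_k=|Av_k|^2$. Then
\begin{equation}\label{eq:clusters}
\dtv^A(\tilde P,\tilde Q)\le\frac1{6K}\sum_kF(s_k,\epsilon\mu+\nu_k),\qquad
\dtv^A(P,Q)\ge\frac1{6K}\sum_kF(s_k,\epsilon\mu)-n^{-1/2}.
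\end{equation}
The first bound is the triangle inequality. The second holds for all such $A$ once
the centers are far enough apart, because the blurred clusters then lie in
disjoint balls up to arbitrarily small tails.

\paragraph{One cluster.}
For $s\in[1/2,3/2]$, let $w_s(z)=\sum_j\varphi(z-j\sqrt s)$ and
\[
u_s(z)=\sum_j\mu_j\varphi(z-j\sqrt s)
=2\varphi(z)\bigl(e^{-s/2}\cosh(\sqrt s\,z)-e^{-1/2}\bigr).
\]
If $s\le1$, then $u_s>0$ almost everywhere. If $s=1+\theta$ with
$0<\theta\le1/2$, then $u_s$ is negative exactly on an interval
$(-z_\theta,z_\theta)$, with $z_\theta\asymp\sqrt\theta$. Moreover,
\begin{equation}\label{eq:sublevel}
\int w_s\,\One{|u_s|\le\delta w_s}\,\mathsf dz\le C\sqrt\delta
\qquad\text{for all }\delta>0 .
\end{equation}
This is trivial for $\delta>1/2$. For $\delta\le1/2$, write
$u_s/w_s=(t-2e^{-1/2})/(t+1)$ with $t=2e^{-s/2}\cosh(\sqrt s\,z)$. The condition
confines $t$ to an interval of length $C\delta$. Since
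$\cosh x'-\cosh x\ge(x'-x)^2/2$ for $x'\ge x\ge0$, it confines $|z|$ to an
interval of length $C\sqrt\delta$. As $w_s$ is bounded, \eqref{eq:sublevel}
follows.

Define
\[
Z_k=\sum_j\nu_{kj}\int_{-z_\theta}^{z_\theta}\varphi\bigl(z-j\sqrt{1+\theta}\bigr)\,\mathsf dz .
\]
Apply the inequality $|x+y|-|x|\le y\operatorname{sign}(x)+2|y|\One{|x|\le|y|}$
with $x=\epsilon u_s(z)$ and $y=\sum_j\nu_{kj}\varphi(z-j\sqrt s)$, noting that
$|y|\le|\nu_k|w_s(z)$. Integrating and using \eqref{eq:sublevel}, we get, for
$s\in\{1-\theta,1,1+\theta\}$,
\begin{equation}\label{eq:expand}
F(s,\epsilon\mu+\nu_k)-F(s,\epsilon\mu)
\le\sum_j\nu_{kj}-2Z_k\One{s=1+\theta}+C\epsilon^{-1/2}|\nu_k|^{3/2}.
\end{equation}

\paragraph{Choosing the matrix.}
The $Z_k$ are independent and centered, with
$\|Z_k\|_{L^4}\asymp\|Z_k\|_{L^2}\asymp\sigma\sqrt\theta$. By H\"older's
inequality, $\E|Z_k|\asymp\sigma\sqrt\theta$. Let $\varsigma_k=1$ if $Z_k$ is
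above its median and $\varsigma_k=-1$ if it is below, breaking ties independently
so that $\varsigma_k$ is uniform. This randomization is allowed because we are
bounding a supremum from below. Then
\[
\E\bigl[Z_k\One{\varsigma_k=1}\bigr]=\tfrac12\E|Z_k-\operatorname{med}(Z_k)|
\ge\tfrac14\E|Z_k|\ge c\,\sigma\sqrt\theta .
\]
In each block the signs form an $r\times r$ matrix of independent uniform signs,
whose expected operator norm is at most $C\sqrt r$ \citep[Theorem~4.4.5]{V}. Call
the block \emph{good} if this norm is at most $C_*\sqrt r$. By Markov's
inequality, a block fails to be good with probability at most $C/C_*$. By
Cauchy--Schwarz, for a large absolute constant $C_*\ge1$,
\begin{equation}\label{eq:gain}
\E\bigl[Z_k\One{\varsigma_k=1\text{ and the block of }k\text{ is good}}\bigr]
\ge c\,\sigma\sqrt\theta .
\end{equation}
Set $\theta=1/(2C_*\sqrt r)$. Let $E$ be the symmetric matrix with
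$E_{pq}=\varsigma_k$ when $\{p,q\}$ is the $k$th edge and lies in a good block,
and with all other entries zero. Then $\|\theta E\|_{\rm op}\le1/2$, and we choose
$A=(I_d+\theta E)^{1/2}$. For this matrix, $s_k=1+\theta\varsigma_k$ in good
blocks, and $s_k=1$ elsewhere.

Combining \eqref{eq:clusters}, \eqref{eq:expand} and \eqref{eq:gain}, there are
absolute constants $c_1,C_1$ such that
\[
\E\Gamma_\gamma\ge c_1\sigma r^{-1/4}-C_1\sigma^{3/2}\epsilon^{-1/2}
-\gamma\epsilon-2n^{-1/2}.
\]

\paragraph{Choosing the parameters.}
Take $\epsilon=(4C_1/c_1)^2\sigma\sqrt r$, so that the second term is a quarter of
the first. Let $r$ be the largest even integer not exceeding
\[
c_2\kappa_\gamma^4=c_2\min\bigl\{d,\ \sqrt{n/d},\ \gamma^{-4/3}\bigr\},
\]
where $c_2$ is a small absolute constant. Then $r\le d/2$ and $rd\le n$. We have
$\epsilon\le1/2$ because $\sigma\sqrt r\le r\sqrt{d/n}\le c_2$. The third term is
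at most a quarter of the first because $\gamma r^{3/4}\le c_2^{3/4}$. For
$\kappa_0$ large, $r\ge2$ and $r\asymp\kappa_\gamma^4$. Since
$\sigma\ge\frac12\sqrt{rd/n}$, we conclude, after increasing $\kappa_0$ if
necessary, that
\[
\E\Gamma_\gamma\ge\tfrac14c_1r^{1/4}\sqrt{d/n}-2n^{-1/2}
\ge c\,\kappa_\gamma\sqrt{d/n}.
\]
The matrix used satisfies $\frac12I_d\preceq A^\top A\preceq\frac32I_d$, which
also proves the last claim of the theorem. \hfill$\square$

\end{document}
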